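# A Continuous Exact Projective Penalty Method for Arbitrary Closed Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norkin's projective penalty turns the minimization of a function $f$ over a closed set $C\subset\mathbb R^n$ into an unconstrained problem with the same local and global minima, for every penalty coefficient. It uses all exact projections of a point on $C$, and for every nonconvex $C$ it is discontinuous for some linear $f$. We construct a projective penalty that is exact under the same assumptions and inherits continuity, Hölder continuity and Lipschitz continuity from $f$. It also preserves regular and limiting stationary points and creates no new ones. Only approximate projections are needed, and each value of the penalty depends on the values of $f$ at no more than $n+1$ feasible points. Among methods that choose these points independently of $f$, the number $n+1$ is the smallest possible. The penalty can be evaluated to any accuracy with polynomially many approximate projections. A variant that is linear in $f$ applies to stochastic programming.

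## 1 Introduction

Exact penalty functions go back to Eremin [4] and Zangwill [5]; see the survey [6]. The classical construction needs an objective that is defined at infeasible points and a sufficiently large penalty coefficient. For large coefficients and under additional assumptions, local minima and stationary points are preserved as well as global minima [7].

The projective penalty evaluates the objective at the projection of a point on the feasible set and adds a multiple of the distance to that set. Any positive coefficient can then be used. For convex sets the method is due to Norkin [2] and to Galvan, Sciandrone and Lucidi [3]. The latter authors proved that it preserves the Lipschitz property and creates no Clarke stationary points. Norkin [1, Theorem 1] extended the equivalence of local and global minima to all closed sets and lower semicontinuous objectives.

That extension has a cost. As noted in [1, Remark 1], one must find all projections of a point, and the penalty may be discontinuous. The non-Euclidean variant in [1] is shown to be continuous only for convex sets and for certain sets given by monotone constraints. The recent constraint dissolving methods [8, 9] handle nonconvex sets, but they assume smooth data and keep the nonconvex set as an explicit constraint.

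Compared with [1, Theorem 1], the present paper gives the following, for every closed feasible set and every positive penalty coefficient.

- An exact penalty that is continuous, Hölder or Lipschitz whenever the objective is. No constant or modulus of the objective has to be known.
- At most $n+1$ objective values per point, in place of a minimization over all projections. One approximate projection per query suffices to build the penalty.
- Equality of the regular and of the limiting subgradients of the two problems within a ball about the origin, and hence equality of their stationary points.
- Lower bounds showing that $n+1$ cannot be replaced by $n$, and that the Lipschitz constant must then grow with the dimension.

The construction uses several known ideas. Extension from a dyadic decomposition of the complement of a set is due to Whitney [10]. Triangulated versions appear, for example, in [12], and an account of Lipschitz extension through simplicial complexes is given in [11]. The number of data values used at a point is called the depth of an extension operator; see [13]. These methods do not control local minima outside the set. The extensions in [14, 15] preserve local Lipschitz constants or slopes on the set, but they take an infimum or supremum over all the data. Our interpolation formula is the Lovász extension [16] of a set function, and the values given to faces follow the idea of a discrete Morse function [17]. The new step is to choose the sample points consistently along descending edges of the triangulation, so that no objective can produce an infeasible local minimum.

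Section 2 gives two conditions that imply exactness. Section 3 builds the triangulation and the sample points, and Section 4 proves the main theorem. Section 5 treats stochastic programming. Section 6 contains the lower bounds, and Section 7 the algorithmic implementation. Section 8 concludes.

## 2 Exactness of projective penalty functions

Consider the problem
$$f(x)\to\min_{x\in C},\tag{1}$$
where $C\subset\mathbb R^n$ is nonempty and closed and $f:C\to\mathbb R$. Write $\Omega=\mathbb R^n\setminus C$. Let $d(x)$ be the Euclidean distance from $x$ to $C$, and let $\pi_C(x)$ be the set of points of $C$ nearest to $x$. Open balls are denoted by $B(x,r)$. For lower semicontinuous (lsc) $f$ and $M>0$, the penalty of [1] is
$$F_0(x)=\min_{y\in\pi_C(x)}f(y)+M\,d(x).\tag{2}$$

**Example 1** (Discontinuity on every nonconvex set). If $C$ is not convex, then by Motzkin's theorem [19] some point $x$ has two different projections $y_1,y_2$. Take a linear $f$ with $f(y_1)<f(y_2)$. Every point of the segment $(x,y_2]$ has the single projection $y_2$ [1, Lemma 1]. Along this segment $F_0$ therefore tends to $f(y_2)+Md(x)>F_0(x)$, so $F_0$ is discontinuous at $x$.

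We use the subgradients of [18, Definition 8.3]. Suppose $g(x)$ is finite. Then $\xi\in\hat\partial g(x)$ (a *regular* subgradient) if
$$g(z)\ge g(x)+\langle\xi,z-x\rangle+o(\|z-x\|).$$
Further, $\xi\in\partial g(x)$ (a *limiting* subgradient) if $\xi=\lim\xi_k$ with $\xi_k\in\hat\partial g(x_k)$, $x_k\to x$ and $g(x_k)\to g(x)$. Both sets are empty where $g=+\infty$.

In these expressions we put $f=+\infty$ on $\Omega$. For the restriction to $C$ of a $C^1$ function, the condition $0\in\partial f(x)$ is then the usual condition that minus the gradient lies in the limiting normal cone of $C$.

**Lemma 1** (Two conditions for exactness). *Let $F:\mathbb R^n\to\mathbb R$ coincide with $f$ on $C$. Suppose that there are $M,\kappa>0$ such that every $x\in\Omega$ has the following properties.*

*(E1) Some $y(x)\in C$ satisfies $\|x-y(x)\|\le\kappa\, d(x)$ and $F(x)\ge f(y(x))+M\|x-y(x)\|$.*

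*(E2) Some vector $e\neq0$ satisfies $F(x+te)\le F(x)-Mt\|e\|$ for all small $t>0$.*

*Then:*

*(a) For every $\varphi:\mathbb R^n\to\mathbb R$ with Lipschitz constant less than $M$, the functions $F+\varphi$ on $\mathbb R^n$ and $f+\varphi$ on $C$ have the same infimum. They also have the same global, local and strict local minimizers.*

*(b) For all $x\in\mathbb R^n$,*
$$\hat\partial F(x)\cap B(0,M)=\hat\partial f(x)\cap B(0,M),\qquad \partial F(x)\cap B(0,M)=\partial f(x)\cap B(0,M).$$

*Proof.* Put $y(z)=z$ for $z\in C$. For $x\in C$ and any $z$ we have $d(z)\le\|z-x\|$, and so
$$\|y(z)-x\|\le(\kappa+1)\|z-x\|.\tag{3}$$

(a) By (E2), $F+\varphi$ has no local minimizer in $\Omega$. Hence each of its minimizers lies in $C$ and is a minimizer of the same kind for $f+\varphi$. By (E1), $(F+\varphi)(z)>(f+\varphi)(y(z))$ for $z\in\Omega$. This gives the equality of the infima and the converse for global minimizers. Together with (3), it gives the converse for local and strict local minimizers.

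(b) If $x\in\Omega$ and $\xi\in\hat\partial F(x)$, then (E2) gives $\langle\xi,e\rangle\le-M\|e\|$, so $\|\xi\|\ge M$. Thus both sides of the first identity are empty on $\Omega$.

Let $x\in C$. Restriction to $C$ gives $\hat\partial F(x)\subset\hat\partial f(x)$. If $\xi\in\hat\partial f(x)$ and $\|\xi\|<M$, then (E1) and (3) give
$$F(z)\ge f(y(z))+\langle\xi,z-y(z)\rangle\ge f(x)+\langle\xi,z-x\rangle+o(\|z-x\|).$$
This proves the first identity. The second follows by passing to the limit, because $B(0,M)$ is open, $C$ is closed and $F=f$ on $C$. $\square$

**Remark 1.** The function (2) satisfies (E1) and (E2). Take for $y(x)$ a minimizer in (2), and take $e=y(x)-x$. So Lemma 1 contains [1, Theorem 1] and adds the statement on subgradients to it. The main task is to satisfy both conditions with a continuous function that uses few values of $f$.

## 3 A triangulation of the infeasible set

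Put $\theta=1/(400n)$. An *approximate projection* is any map $q:\mathbb R^n\to C$ such that
$$\delta(x):=\|x-q(x)\|\le(1+\theta)\,d(x)\qquad\text{for all }x.$$
We fix one such map. It need not be continuous, and any selection of $\pi_C$ will do. Note that $d\le\delta$. Everything in this section is determined by $q$ alone.

Let $h$ be an integer power of $2$. An *$h$-face*, or face of *mesh* $h$, is a product $P=I_1\times\dots\times I_n$ in which each $I_i$ is a point $\{kh\}$ or an open interval $(kh,(k+1)h)$, with $k\in\mathbb Z$. A face is always considered together with its mesh. Write $c(P)$ for its center, and put $\operatorname{bd}P=\overline P\setminus P$.

The $h$-faces partition $\mathbb R^n$, and $\overline P$ is a union of $h$-faces. Each $h$-face lies in exactly one $2h$-face, called its *parent*. Every point of $\overline P$ is within $\sqrt n\,h/2$ of $c(P)$.

Call an $h$-face $P$ *fine* if
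$$\delta(c(P))\ge(10n-\dim P)\,h.$$
A *cell* is a fine face whose parent is not fine.

**Lemma 2** (Properties of cells). *The cells form a partition of $\Omega$ that is locally finite in $\Omega$. If $P$ is a cell of mesh $h$, then*
$$8nh\le d(x)\le21nh\qquad\text{for }x\in\overline P.\tag{4}$$
*Every cell that meets $\operatorname{bd}P$ is contained in $\operatorname{bd}P$, has smaller dimension than $P$, and has mesh $h$ or $h/2$.*

*Proof.* If an $h$-face $P$ is fine and $x\in\overline P$, then
$$d(x)\ge \frac{9nh}{1+\theta}-\frac{\sqrt n\,h}{2}\ge8nh.$$
In particular, every $(h/2)$-face contained in a fine $h$-face is fine. For $x\in\Omega$, the $h$-face containing $x$ is fine for small $h$ and is not fine for large $h$. Hence $x$ lies in exactly one cell.

Let $P$ be a cell of mesh $h$ with parent $\hat P$. For $x\in\overline P$ we have $d(x)\le\delta(c(\hat P))+\sqrt n\,h\le21nh$. This proves (4), and (4) implies local finiteness.

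Next, let $Q$ be an $h$-face of dimension $k\ge1$ that is not fine. Let $Q'\subset\operatorname{bd}Q$ be an $h$-face of dimension $k-1$. Their centers are $h/2$ apart, so
$$\delta(c(Q'))\le(1+\theta)\bigl(\delta(c(Q))+h/2\bigr)<(1+\theta)\bigl(10n-k+\tfrac12\bigr)h\le(10n-k+1)h.$$
Thus $Q'$ is not fine. By induction, the closure of a face that is not fine contains no fine face of the same mesh.

Now let $x\in\operatorname{bd}P$, and let $P'$ be the cell containing $x$, of mesh $h'$. The $2h$-face containing $x$ lies in the closure of $\hat P$, so it is not fine. Hence $h'\le h$. Therefore $P'$ lies in the $h$-face containing $x$, which is a part of $\operatorname{bd}P$ of smaller dimension than $P$. Finally, (4) gives $h'\ge8h/21>h/4$. $\square$

We take the barycentric subdivision of this partition. Its *vertices* are the centers of the cells. Its *simplices* are the convex hulls of $c(P_0),\dots,c(P_k)$, where $P_0,\dots,P_k$ is a chain of cells with $P_{i-1}\subset\operatorname{bd}P_i$.

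Every $x\in\Omega$ is a convex combination, with positive weights, of the centers of exactly one chain. Indeed, the last cell of the chain must be the cell $P$ containing $x$. If $x\ne c(P)$, the ray from $c(P)$ through $x$ meets $\operatorname{bd}P$ in a single point, and we apply induction on the dimension to that point.

We thus obtain a locally finite triangulation of $\Omega$. Let $\lambda_v(x)$ be the weight of the vertex $v$ in this representation of $x$, and put
$$S(x)=\{v:\lambda_v(x)>0\}.$$
Then $|S(x)|\le n+1$. The functions $\lambda_v$ are continuous on $\Omega$ and affine on each simplex. Simplices of dimension less than $n$ are nowhere dense, so the $n$-simplices cover $\Omega$. An $n$-simplex that contains $x$ has all of $S(x)$ among its vertices.

**Lemma 3** (Shape of the simplices). *For each $n$-simplex $\sigma$ there is $s>0$ such that*
$$\operatorname{diam}\sigma\le\sqrt n\,s,\qquad 8ns\le d\le22ns\ \text{ on }\sigma,\qquad\|\nabla\lambda_v\|\le4/s\ \text{ on }\sigma\text{ for all }v.\tag{5}$$

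*Proof.* Let $P_0,\dots,P_n$ be the chain of $\sigma$, so that $\dim P_k=k$. Let $s$ be the mesh of $P_0$. By Lemma 2 there is $m\in\{0,\dots,n\}$ such that $P_0,\dots,P_m$ have mesh $s$ and the other cells have mesh $2s$.

Move the origin to $P_0$. Order the coordinates so that the first $k$ factors of $P_k$ are intervals; its other factors are then $\{0\}$. Since $P_{k-1}\subset\operatorname{bd}P_k$, the $k$-th factor of $P_k$ has $0$ as an endpoint. After reflections it is $(0,s)$ for $k\le m$ and $(0,2s)$ for $k>m$.

For $i<k$, the $i$-th factor of $P_k$ contains that of $P_i$. The two are equal unless $i\le m<k$. In that case the factor is $(0,2s)$ or $(-s,s)$, and it is the same for all $k>m$. Hence, for some $\varepsilon_i\in\{0,1\}$,
$$c(P_k)=\frac s2\sum_{i\le k}e_i\quad(k\le m),\qquad c(P_k)=s\sum_{i\le m}\varepsilon_ie_i+s\sum_{m<i\le k}e_i\quad(k>m),$$
where $e_i$ are the coordinate vectors. So $\sigma\subset[0,s]^n$, which bounds the diameter. The bounds on $d$ follow from (4) applied to $P_n$ and to $P_0$.

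For $x=\sum_k\lambda_kc(P_k)$ put $T_i=\sum_{k\ge i}\lambda_k$. Thus $T_0=1$, and we set $T_{n+1}=x_{n+1}=0$. Solving for $T_i$ gives
$$sT_i=x_i\quad(i>m),\qquad sT_i=2x_i+(1-2\varepsilon_i)x_{m+1}\quad(1\le i\le m).$$
So $s\lambda_k=s(T_k-T_{k+1})$ is an affine function of at most three coordinates, with coefficients of absolute value at most $2$. Its gradient has norm at most $\sqrt{12}<4$. $\square$

We now give each vertex a neighbor that is closer to $C$. For a vertex $v$ put
$$u=\frac{q(v)-v}{\delta(v)},\qquad t=\frac{\delta(v)}{100n},\qquad z=v+tu.$$
The segment $[v,z]$ lies in $\Omega$ because $t<d(v)$. The *successor* $N(v)$ is the vertex $w\in S(z)$ that maximizes $\langle u,w-v\rangle$. Ties are broken lexicographically.

**Lemma 4** (Descent along edges). *The segment $[v,N(v)]$ is an edge of the triangulation, and*
$$\|N(v)-v\|\le8\sqrt n\,\bigl(d(v)-d(N(v))\bigr),\qquad d(N(v))\le\Bigl(1-\frac1{176n}\Bigr)d(v).\tag{6}$$

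*Proof.* By (5), $\|\nabla\lambda_v\|\le88n/d(v)$ on every $n$-simplex with vertex $v$, and $\lambda_v$ vanishes on the other $n$-simplices. Hence $\lambda_v(z)\ge1-0.88(1+\theta)>0$. So an $n$-simplex $\sigma$ containing $z$ has both $v$ and $w=N(v)$ as vertices. With $s$ as in (5),
$$t=\sum_{v'\in S(z)}\lambda_{v'}(z)\langle u,v'-v\rangle\le(1-\lambda_v(z))\langle u,w-v\rangle,\qquad 0\le 1-\lambda_v(z)\le\frac{4t}s.$$
Therefore $\langle u,w-v\rangle\ge s/4$, and in particular $w\ne v$.

Write $\delta=\delta(v)$. Since $\delta\ge8ns$,
$$\|w-q(v)\|^2\le\delta^2-\frac{\delta s}2+ns^2\le\delta^2-\frac{3\delta s}8\le\Bigl(\delta-\frac{3s}{16}\Bigr)^2.$$
Also $\delta\le d(v)+22\theta ns\le d(v)+s/16$. Thus $d(w)\le d(v)-s/8$. Both inequalities in (6) now follow from (5). $\square$

By (6), the path $v,N(v),N^2(v),\dots$ has finite length $\ell(v)>0$ and converges to a point $y_v\in C$. We call $y_v$ the *anchor* of $v$. We have
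$$y_{N(v)}=y_v,\qquad\ell(v)=\|v-N(v)\|+\ell(N(v)),\qquad\|v-y_v\|\le\ell(v)\le8\sqrt n\,d(v).\tag{7}$$

Put $K=10\sqrt n$. Let $x$ be a point and $v$ a vertex of an $n$-simplex $\sigma$. By (5), $\operatorname{diam}\sigma\le d(x)/8$, so $d(v)\le\frac98d(x)$. Hence
$$\|x-y_v\|\le\ell(v)+\operatorname{diam}\sigma\le K\,d(x).\tag{8}$$
Finally, define the sample sets
$$Y(x)=\{y_v:v\in S(x)\}\quad(x\in\Omega),\qquad Y(x)=\{x\}\quad(x\in C).$$

## 4 The continuous exact projective penalty function

Let $f:C\to\mathbb R$ and $M>0$. For each vertex put
$$a_v=f(y_v)+M\ell(v).$$
A pair $\{v,N(v)\}$, and also the edge that it spans, is called a *link*. For the vertex set $S$ of a simplex define
$$A(S)=\begin{cases}\tfrac12(a_v+a_{N(v)}),&S=\{v,N(v)\}\text{ is a link},\\[2pt] \max_{v\in S}a_v+M\operatorname{diam}S,&\text{otherwise.}\end{cases}$$
Then $A(\{v\})=a_v$, and
$$A(S')\le A(S)\quad\text{whenever }\emptyset\ne S'\subset S\text{ and }S\text{ is not a link}.\tag{9}$$

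For $x\in\Omega$, list $S(x)$ as $v_1,\dots,v_k$ so that the weights $\lambda_j=\lambda_{v_j}(x)$ are nonincreasing. Put $\lambda_{k+1}=0$ and $S_j=\{v_1,\dots,v_j\}$. The penalty function is
$$F(x)=\sum_{j=1}^k\mu_jA(S_j),\qquad\mu_j=j(\lambda_j-\lambda_{j+1}),\tag{10}$$
for $x\in\Omega$, and $F=f$ on $C$.

If $\mu_j>0$, then $S_j=\{v:\lambda_v(x)\ge\lambda_j\}$. So (10) does not depend on how ties are ordered. It is also unchanged if the list is continued by further vertices, of weight zero, of a simplex containing $x$.

Let $b_j$ be the barycenter of $S_j$. Put $g_j=jA(S_j)$ and $g_0=0$. Summation by parts gives
$$\sum_j\mu_j=1,\qquad\sum_j\mu_jb_j=x,\qquad F(x)=\sum_j\lambda_j\,(g_j-g_{j-1}).\tag{11}$$

**Theorem 1** (A continuous exact projective penalty for any closed set). *Let $C\subset\mathbb R^n$ be nonempty and closed, let $f:C\to\mathbb R$ be any function, and let $M>0$ be arbitrary. The function $F$ in (10) has the following properties.*

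*(i) The value $F(x)$ depends on $f$ only through its values on $Y(x)$. This set does not depend on $f$ or $M$. It consists of at most $n+1$ points of $C$, all within distance $10\sqrt n\,d(x)$ of $x$.*

*(ii) Problem (1) and the problem $F(x)\to\min_{x\in\mathbb R^n}$ have the same infimum. They have the same global, local and strict local minimizers, with equal values at them. This remains true if a function with Lipschitz constant less than $M$ is added to both objectives.*

*(iii) At every point of $\mathbb R^n$, the functions $F$ and $f$ have the same regular subgradients of norm less than $M$, and the same limiting subgradients of norm less than $M$. In particular, the two problems have the same regular and the same limiting stationary points.*

*(iv) $F$ is piecewise affine and locally Lipschitz on $\Omega$. If $f$ is lsc, continuous or locally Lipschitz on $C$, then $F$ has the same property on $\mathbb R^n$.*

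*(v) Suppose $|f(y)-f(y')|\le\omega(\|y-y'\|)$ on $C$, where $\omega$ is concave and nondecreasing with $\omega(0)=0$. Then*
$$|F(x)-F(x')|\le3520\,n^{5/2}\bigl(\omega(\|x-x'\|)+M\|x-x'\|\bigr)\qquad\text{for all }x,x'\in\mathbb R^n.$$
*In particular, if $f$ is $L$-Lipschitz, then $F$ is $3520\,n^{5/2}(L+M)$-Lipschitz.*

*Proof.* Statement (i) follows from (8) and (10). For (ii) and (iii) we check the conditions of Lemma 1 at a point $x\in\Omega$.

*Condition (E1).* Let $y=y_{v_1}$. By (8), $\|x-y\|\le Kd(x)$. Every $S_j$ contains $v_1$. If $S_j$ is not a link, then (7) gives
$$A(S_j)\ge f(y)+M\|v_1-y\|+M\operatorname{diam}S_j\ge f(y)+M\|b_j-y\|.$$
If $S_j=\{v_1,v_2\}$ is a link, both vertices have the anchor $y$, and
$$A(S_j)\ge f(y)+\tfrac M2\bigl(\|v_1-y\|+\|v_2-y\|\bigr)\ge f(y)+M\|b_j-y\|.$$
Average these inequalities with the weights $\mu_j$. By (11) and convexity of the norm, $F(x)\ge f(y)+M\|x-y\|$.

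*Condition (E2).* Suppose first that $S(x)=\{v\}$ or $S(x)=\{v,N(v)\}$. On the link $[v,N(v)]$, formula (11) reads
$$F=\lambda_va_v+\lambda_{N(v)}a_{N(v)}.$$
By (7), $a_v-a_{N(v)}=M\|v-N(v)\|$. Since $\lambda_v(x)>0$, condition (E2) holds with $e=N(v)-v$.

In the remaining case, $k\ge2$ and $S_k=S(x)$ is not a link. Take $e=v_1-v_k$. For $0<t\le\lambda_k$, the passage from $x$ to $x+te$ moves weight $t$ from $v_k$ to $v_1$ and keeps the order of the weights. By (11),
$$F(x+te)-F(x)=t\bigl(a_{v_1}-(g_k-g_{k-1})\bigr).$$
By (9),
$$g_k-g_{k-1}=kA(S_k)-(k-1)A(S_{k-1})\ge A(S_k)\ge a_{v_1}+M\|e\|.$$
This proves (E2), and hence (ii) and (iii).

*Continuity.* Each $n$-simplex is a union of finitely many closed convex pieces on which the order of the weights is fixed. By (11), $F$ is affine on each piece. So $F$ is piecewise affine and locally Lipschitz on $\Omega$.

Since $F(x)$ is a convex combination of the numbers $A(S_j)$, inequality (8) gives
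$$\min_{Y(x)}f\le F(x)\le\max_{Y(x)}f+MK\,d(x).\tag{12}$$
For $x_0\in C$, all points of $Y(x)$ are within $(K+1)\|x-x_0\|$ of $x_0$. Hence lower semicontinuity or continuity of $f$ at $x_0$ implies the same for $F$.

*A gradient bound.* Let $\sigma$ be an $n$-simplex, and let $D_\sigma$ be the oscillation of $f$ on the anchors of its vertices. Adding a constant to $f$ adds the same constant to $F$, so we may assume that the least value of $f$ on these anchors is $0$.

Fix an ordering of the $n+1$ vertices. Then $0=g_0\le g_1\le\dots\le g_{n+1}$. Indeed, $g_j\ge g_{j-1}$ follows from (9) if $S_j$ is not a link, and $g_2=a_{v_1}+a_{v_2}\ge g_1$ if $S_2$ is a link. By (11), (5) and (8), on the corresponding piece of $\sigma$,
$$\|\nabla F\|\le\frac4s\,g_{n+1}\le\frac4s\,(n+1)\bigl(D_\sigma+MKd(x)\bigr)\le176\,n^2\Bigl(\frac{D_\sigma}{d(x)}+MK\Bigr)\tag{13}$$
for every $x\in\sigma$.

*Statement (v).* The ratio $\omega(t)/t$ is nonincreasing. So by (8), $D_\sigma\le\omega(2Kd(x))\le2K\omega(d(x))$ for $x\in\sigma$.

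Let $r=\|x-x'\|>0$. Suppose that $d\ge r$ on the segment $[x,x']$. By (13), the gradient of $F$ on every piece that meets the segment has norm at most
$$352\,n^2K\bigl(\omega(r)/r+M\bigr).$$
Integration along the segment gives (v), since $352\,n^2K=3520\,n^{5/2}$.

Otherwise some point of the segment has a projection $z\in C$ at distance less than $r$. Then $z$ is within $2r$ of both $x$ and $x'$. By (12),
$$|F(x)-f(z)|\le\omega(2(K+1)r)+2MKr\le2(K+1)\bigl(\omega(r)+Mr\bigr),$$
and the same holds for $x'$. As $4(K+1)\le44\sqrt n$, statement (v) follows again.

Finally, let $x_0\in C$ and $x,x'\in B(x_0,R)$. The argument just given uses only the values of $f$ on $C\cap B(x_0,(K+1)R)$. So it also proves the local Lipschitz statement in (iv). $\square$

**Remark 2** (Clarke stationary points). The limiting subdifferential in (iii) cannot be replaced by Clarke's, for this or any other penalty that is locally Lipschitz and exact. Let $C$ be the unit sphere and $f=0$. A locally Lipschitz extension whose set of global minimizers is $C$ attains a positive local maximum inside the unit ball. That infeasible point is Clarke stationary.

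## 5 The case of stochastic programming problems

Let $f(x)=\mathbb E\,\phi(x,\zeta)$, where $\zeta$ is random and the expectation is finite for all $x\in C$. The function (10) is nonlinear in $f$, so it does not commute with the expectation. For this case put $G=f$ on $C$ and, on $\Omega$,
$$G(x)=\sum_v\lambda_v(x)f(y_v)+M\rho(x),$$
$$\rho(x)=\sum_v\lambda_v(x)\ell(v)+\sum_{\{v,w\}}\|v-w\|\,\lambda_v(x)\lambda_w(x).$$
The last sum runs over the edges that are not links.

The function $\rho$ does not depend on $f$. Draw a vertex $V$ with probabilities $\lambda_v(x)$, independently of $\zeta$. Then $\phi(y_V,\zeta)+M\rho(x)$ is an unbiased estimate of $G(x)$. It uses a single evaluation of $\phi$, at a feasible point.

**Theorem 2** (An exact penalty that is linear in the objective). *For any $f:C\to\mathbb R$ and $M>0$, the function $G$ has the same infimum and the same global, local and strict local minimizers as problem (1). Statements (i), (iv) and (v) of Theorem 1 hold for $G$, with "piecewise quadratic" in place of "piecewise affine".*

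*Proof.* By (8), $0<\rho(x)\le Kd(x)$ on $\Omega$. So $G$ satisfies (12), and the left inequality is strict on $\Omega$. As in Lemma 1(a), the statement on minimizers follows once we show that no $x\in\Omega$ is a local minimizer of $G$.

On a link, $G=F$. If $x$ is a vertex or lies on a link, then $G$ decreases from $x$ as in the proof of Theorem 1.

Otherwise $S(x)$ contains a pair $\{v,w\}$ that is not a link. This is clear if $|S(x)|=2$. If $|S(x)|\ge3$, let $v$ maximize $d$ on $S(x)$. By (6), the only possible link in $S(x)$ containing $v$ is $\{v,N(v)\}$, so a suitable $w$ exists. For small $|t|$, the function $t\mapsto G(x+t(v-w))$ is a quadratic polynomial with leading coefficient $-M\|v-w\|<0$. It has no local minimum at $0$.

On an $n$-simplex, normalize $f$ as in the proof of (13) and regard $G$ as a polynomial in the $n+1$ weights. By (8), each partial derivative at $x$ lies between $0$ and $D_\sigma+MKd(x)$. So $\|\nabla G(x)\|$ obeys the final bound in (13). The rest of the proofs of (iv) and (v) uses only this bound and (12). $\square$

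**Remark 3.** Statement (iii) cannot hold for a Lipschitz penalty of this linear form. For $C=\{0,1\}\subset\mathbb R$, such a penalty is
$$(1-\lambda(x))f(0)+\lambda(x)f(1)+M\rho(x),\qquad\lambda(0)=0,\quad\lambda(1)=1,$$
with $\lambda$ and $\rho$ Lipschitz. At some $x\in(0,1)$ both are differentiable and $\lambda'(x)\ne0$. A suitable value of $f(1)-f(0)$ makes this infeasible point stationary.

## 6 Relation to the Lipschitz extension problem and lower bounds

Let $f$ be $L$-Lipschitz and consider McShane's extension [20],
$$\Phi(x)=\inf_{y\in C}\bigl(f(y)+M\|x-y\|\bigr),\qquad M>L.$$
The infimum is attained at a point $y$ with $(M-L)\|x-y\|\le(M+L)d(x)$. So $\Phi$ satisfies (E1) and (E2) and is a Lipschitz exact penalty. However, it requires a bound on $L$, and each of its values is itself a global optimization problem over $C$. Theorem 1 replaces that problem by $n+1$ evaluations of $f$. We now show that fewer evaluations do not suffice.

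A *$k$-point rule* on $C$ assigns to each Lipschitz $f:C\to\mathbb R$ a continuous extension $F_f:\mathbb R^n\to\mathbb R$, subject to the following condition. For every $x$ there is a set of at most $k$ points of $C$ such that $F_f(x)=F_g(x)$ whenever $f=g$ on that set. Neither linearity nor exactness is assumed. For fixed $M$, formula (10) is an $(n+1)$-point rule.

Given a $k$-point rule and $y\in C$, let $U_y$ be the set of all $x$ such that $F_f(x)\ne F_g(x)$ for some Lipschitz $f,g$ that differ only at $y$. Each $U_y$ is open, and each $x$ lies in at most $k$ of these sets. Changing a Lipschitz function at an isolated point of $C$ keeps it Lipschitz. By changing one value at a time we obtain:

$(*)$ If Lipschitz functions $f,g$ differ only at finitely many isolated points $y$ of $C$, and $x\notin U_y$ for each of these points, then $F_f(x)=F_g(x)$.

We use two classical results.

- *Lebesgue's covering theorem* [21]. If finitely many open sets cover an $n$-dimensional cube and none of them meets two opposite facets, then some point lies in $n+1$ of the sets.
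- *The bound for spherical caps* [22, Lemma 2.2]. For a unit vector $e\in\mathbb R^n$ and $0\le\tau<1$, the unit vectors $u$ with $\langle u,e\rangle\ge\tau$ have normalized measure at most $\exp(-n\tau^2/2)$.

**Theorem 3** (Lower bounds).

*(a) There is a compact set $C\subset\mathbb R^n$ such that, for every $n$-point rule on $C$, some Lipschitz $f$ has an extension $F_f$ that is not locally Lipschitz.*

*(b) There is a closed set $C\subset\mathbb R^n$ with the following property. If a $k$-point rule on $C$ gives a $\Lambda$-Lipschitz extension of every $1$-Lipschitz function, then*
$$\Lambda\ge\frac1{16}\Bigl(\frac n{\ln2k}\Bigr)^{1/4}.$$

*Proof.* (a) For $m\ge1$ let $Q_m=[4^{-m},2\cdot4^{-m}]^n$ and $r_m=4^{-m}/3$. Let $\Gamma_m$ be the grid in $Q_m$ with spacing $4^{-m}/m$. Put $C=\{0\}\cup\bigcup_m\Gamma_m$. Suppose that some $n$-point rule makes every $F_f$ locally Lipschitz.

None of the open sets $U_y\cap B(y,r_m)$, $y\in\Gamma_m$, meets two opposite facets of $Q_m$. No point lies in $n+1$ of them. By Lebesgue's theorem, they miss some point $x_m\in Q_m$.

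The balls $B(x_m,r_m)$ are disjoint, and the $m$-th ball meets $C$ only in $\Gamma_m$. Put $\beta_m(y)=\max\{0,r_m-\|y-x_m\|\}$. For every $\alpha\in\{0,1\}^{\mathbb N}$, the function $f_\alpha=\sum_m\alpha_m\beta_m$ is $1$-Lipschitz on $C$. Write $F_\alpha$ for its extension. If $\beta_m(y)\neq0$, then $x_m\notin U_y$. So by $(*)$, a change of $\alpha_m$ does not change $F_\alpha(x_m)$.

For an integer $\Lambda$, consider the set of $\alpha$ for which $F_\alpha$ is $\Lambda$-Lipschitz on $[0,1]^n$. It is closed in the product topology, because each value $F_\alpha(x)$ depends on finitely many $\alpha_m$. These sets cover $\{0,1\}^{\mathbb N}$, so by Baire's theorem one of them has an interior point. For that $\Lambda$ and every large $m$, it contains sequences $\alpha,\alpha'$ that differ only in place $m$, with $\alpha'_m=1$.

The difference $F_{\alpha'}-F_\alpha$ is $2\Lambda$-Lipschitz on $[0,1]^n$, vanishes at $x_m$, and equals $\beta_m$ on $C$. Some $y\in\Gamma_m$ lies within $\eta_m=\sqrt n\,4^{-m}/(2m)$ of $x_m$. Hence
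$$r_m-\eta_m\le\beta_m(y)\le2\Lambda\eta_m.$$
This is impossible for large $m$, since $\eta_m/r_m\to0$.

(b) Let $C$ be a maximal set whose points are at mutual distance at least $1$. Then $d<1$ everywhere. Clearly $\Lambda\ge1$. Put
$$r=\frac1{8\Lambda},\qquad J=\lfloor8\Lambda\rfloor+1,\qquad R=J+1\le10\Lambda.$$

We claim that if $\|x-x'\|=r$, then $x,x'\in U_y$ for some $y\in C\cap B(x,R)$. Suppose not. For $j=0,\dots,J$ put
$$f_j(y)=\tfrac12\min\bigl\{j,\ \max\{0,R-\|y-x\|\}\bigr\}.$$
For $j<J$ let $\tilde f_j(y)=f_j(y)$ if $x\in U_y$, and $\tilde f_j(y)=f_{j+1}(y)$ otherwise. Since $f_j$ is $\frac12$-Lipschitz and $0\le\tilde f_j-f_j\le\frac12$, the function $\tilde f_j$ is $1$-Lipschitz on $C$.

All these functions vanish outside $B(x,R)$. By $(*)$ and our supposition,
$$F_{\tilde f_j}(x)=F_{f_j}(x),\qquad F_{\tilde f_j}(x')=F_{f_{j+1}}(x').$$
Hence $F_{f_{j+1}}(x)-F_{f_j}(x)\le2\Lambda r=\frac14$, and so $F_{f_J}(x)-F_{f_0}(x)\le J/4$. At a point of $C$ within distance $1$ of $x$ we have $f_J-f_0=J/2$. Thus $J/2-2\Lambda\le J/4$, which contradicts $J>8\Lambda$. The claim is proved.

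Put $W_y=U_y\cap B(y,11\Lambda)$. Let $\nu$ be the product of Lebesgue measure on $\mathbb R^n$ and normalized measure on the unit sphere. By the claim, the sets
$$E_y=\{(x,u):x\in W_y,\ x+ru\in W_y\}$$
cover all pairs $(x,u)$.

The map $(x,u)\mapsto(x+ru,-u)$ preserves $\nu$ and $E_y$. So the pairs with $\|x+ru-y\|\le\|x-y\|$ carry at least half of the measure of $E_y$. For such a pair $\langle u,y-x\rangle\ge r/2$. Therefore $u$ lies in a cap determined by $x$, with $\tau=r/(22\Lambda)=1/(176\Lambda^2)$. This gives
$$\nu(E_y)\le2e^{-n\tau^2/2}\operatorname{vol}W_y.$$
Sum over $y\in C\cap B(0,T+11\Lambda)$. Each point lies in at most $k$ of the sets $W_y$, so
$$\operatorname{vol}B(0,T)\le2k\,e^{-n\tau^2/2}\operatorname{vol}B(0,T+22\Lambda).$$
Letting $T\to\infty$ gives $n\tau^2/2\le\ln2k$. Since $2\cdot176^2<16^4$, statement (b) follows. $\square$

Lower bounds in a similar spirit are known for nonadaptive Lipschitz filters on the Boolean cube [23].

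## 7 Algorithmic implementation

The triangulation is infinite, but it never has to be stored. To evaluate $F$ at $x\in\Omega$ with accuracy parameter $\varepsilon\in(0,1)$, proceed as follows.

*First*, find $S(x)$ and the weights. By (4), the cell containing a point $z$ has mesh between $\delta(z)/(22n)$ and $\delta(z)/(8n)$. This leaves at most two candidate faces, and the cell is the coarsest of them that is fine. Starting from $z=x$, find the cell of $z$ and move $z$ away from its center to its boundary. Repeat until $z$ is the center of its cell. This takes at most $n+1$ rounds.

*Second*, for each $v\in S(x)$ compute $N(v),\dots,N^j(v)$, where
$$j=\bigl\lceil176\,n\ln(12\sqrt n/\varepsilon)\bigr\rceil.$$
Each successor requires one call of $q$ and one run of the first step.

*Third*, replace $y_v$ by the feasible point $q(N^j(v))$, and replace $\ell(v)$ by the length of the first $j$ links. Then evaluate (10).

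**Proposition 1** (Cost of an evaluation). *The procedure uses at most $n+1$ evaluations of $f$, all at feasible points. It uses $O(n^3\ln(2n/\varepsilon))$ calls of $q$ and $O(n^4\ln(2n/\varepsilon))$ elementary operations on real numbers. If $f$ has the modulus $\omega$, its error is at most $\omega(\varepsilon d(x))+M\varepsilon d(x)$.*

*Proof.* The first step takes $O(n)$ calls of $q$ and $O(n^2)$ operations, counting rounding, logarithms and square roots as elementary. It is run at most $1+(n+1)j$ times. This gives the operation counts.

Let $w=N^j(v)$. By (7), the errors in $y_v$ and in $\ell(v)$ are each at most $(8\sqrt n+2)\,d(w)\le Kd(w)$. By (6),
$$Kd(w)\le\tfrac98K\,e^{-j/(176n)}d(x)\le\varepsilon d(x).$$
So each $a_v$ changes by at most $\omega(\varepsilon d(x))+M\varepsilon d(x)$. The weights and the links are found exactly. Hence every $A(S_j)$ changes by at most the same amount, and so does their convex combination (10). $\square$

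## 8 Discussion and conclusions

Every problem of the form (1) has an exact projective penalty that keeps the continuity properties of the objective together with its minimizers and its regular and limiting stationary points. The penalty coefficient is arbitrary, and the objective is evaluated only on the feasible set. Thus the discontinuity of (2) and its need for all exact projections can both be removed, for every closed set. The price is $n+1$ objective values per point, which is optimal in the sense of Theorem 3(a).

For convex sets the one-projection penalty of [2, 3] remains preferable, since it needs one objective value and has a dimension-free Lipschitz constant. For general sets, the cost of the approximate projection $q$ depends on how $C$ is given, and Proposition 1 counts only the calls to it. No numerical experiments are reported here.

Two questions remain open. With $n+1$ sample points, the best possible growth of the Lipschitz constant lies between the orders $(n/\ln n)^{1/4}$ and $n^{5/2}$, and we do not know its exact order. Also, Theorem 3 concerns sample points that do not depend on $f$. We do not know whether an adaptive choice can use fewer than $n+1$ of them.

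## References

[1] V. Norkin, The exact projective penalty method for constrained optimization, arXiv:2312.02094 (2023).

[2] V. I. Norkin, A stochastic smoothing method for nonsmooth global optimization, Cybernetics and Computer Technologies (2020), no. 1, 5–14.

[3] G. Galvan, M. Sciandrone, S. Lucidi, A parameter-free unconstrained reformulation for nonsmooth problems with convex constraints, Comput. Optim. Appl. 80 (2021), 33–53.

[4] I. I. Eremin, The penalty method in convex programming, Soviet Math. Dokl. 8 (1967), 459–462.

[5] W. I. Zangwill, Non-linear programming via penalty functions, Management Sci. 13 (1967), 344–358.

[6] J. V. Burke, An exact penalization viewpoint of constrained optimization, SIAM J. Control Optim. 29 (1991), 968–998.

[7] M. V. Dolgopolik, A. V. Fominyh, Exact penalty functions for optimal control problems I: Main theorem and free-endpoint problems, arXiv:1903.00236 (2019).

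[8] X. Jia, L. Lerch, S. Streif, M. Schaller, A constraint dissolving inexact penalty method for optimization problems with geometric constraints, arXiv:2608.24542 (2026).

[9] P. Liu, H. Shen, X. Jia, A constraint dissolving method for generally constrained optimization over a nonconvex set, arXiv:2611.04954 (2026).

[10] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934), 63–89.

[11] G. Basso, Lipschitz extension theorems with explicit constants, arXiv:2310.13554 (2023).

[12] J. Azzam, R. Schul, Hard Sard: Quantitative implicit function and extension theorems for Lipschitz maps, arXiv:1105.4198 (2011).

[13] C. L. Fefferman, A. Israel, G. K. Luli, The structure of Sobolev extension operators, arXiv:1206.1979 (2012).

[14] S. Di Marino, N. Gigli, A. Pratelli, Global Lipschitz extension preserving local constants, arXiv:2007.10011 (2020).

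[15] N. De Ponti, J. Somaglia, Global Lipschitz extension preserving the slope, arXiv:2507.20642 (2025).

[16] L. Lovász, Submodular functions and convexity, in: Mathematical Programming: The State of the Art, Springer, 1983, 235–257.

[17] R. Forman, Morse theory for cell complexes, Adv. Math. 134 (1998), 90–145.

[18] R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, 1998.

[19] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, 2nd ed., Cambridge University Press, 2014, Section 1.2.

[20] E. J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934), 837–842.

[21] W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, 1941, Chapter IV.

[22] K. Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, Cambridge University Press, 1997, 1–58.

[23] M. Jha, S. Raskhodnikova, Testing and reconstruction of Lipschitz functions with applications to data privacy, SIAM J. Comput. 42 (2013), 700–731.
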